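# Clique Minors and the Sample Size for Model Selection with a Gaussian Predictor Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of sparse regression with a predictor graph in Yu and Liu (2016) assumes that the useful predictors form a union of connected components. We ask how few observations can identify this union. The design is Gaussian, and its precision matrix is supported on the given graph but is otherwise unknown, with no eigenvalue condition. Suppose that there are $M\ge4$ components of size $b$ and that each useful one explains at least a fraction $\rho\le1/2$ of the response variance. Put $n_0=(\sqrt{b\log M}+\log M)/\rho$. Up to absolute constants, the minimax sample size lies between $h+n_0$ and $w+n_0$. Here $h$ is the order of the largest clique minor, and $w$ is a width controlled both by the treewidth and by the square root of the number of edges in a component. The bounds agree up to constants for every chordal graph, for every graph whose components have bounded average degree, and in the worst case for each number of edges. They agree up to a power of $\log b$ for every graph whose components are bounded-degree networks with equally many predictors at each node. The procedure behind the upper bound uses a minimax argument and is not known to be computationally efficient.

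**Keywords:** Gaussian graphical model; Graph minor; Minimax lower bound; Model selection; Sufficient statistic

## 1 Introduction

In many regression problems the predictors come with a graph that describes their dependence. Yu and Liu (2016) proposed the SRIG method, which uses such a graph through a latent group Lasso penalty (Obozinski et al. (2011)) on the neighborhoods. Stephenson et al. (2019) added sparsity within neighborhoods, Li et al. (2021) treated generalized linear models, and He et al. (2026) studied computation.

The model selection theory of Yu and Liu rests on their condition (A2), under which the true support is a union of connected components. For Gaussian designs, their Theorem 4 also requires a sample size of order at least $s_0^2\log p/\Lambda_{\min}^2$. Here $s_0$ is the size of the support and $\Lambda_{\min}$ is a restricted eigenvalue. It is natural to ask how far this requirement can be lowered. Since (A2) involves only the components, one may also ask whether the edges inside them have any value.

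The closest earlier results concern the detection of a dense signal among $b$ predictors. For a known covariance matrix, order $\sqrt b$ observations are necessary and sufficient (Verzelen and Villers (2010); Ingster et al. (2010); Dicker (2014)). Verzelen and Gassiat (2018) obtained guarantees for an unknown covariance matrix with bounded eigenvalues. Kong and Valiant (2018) showed that order $b$ observations are necessary when the covariance matrix and the coefficients are unrestricted. Huang and Janson (2020) and Lin et al. (2023) constructed valid procedures for Gaussian graphical models by conditioning on a sufficient statistic. To our knowledge, this literature does not determine the sample size needed for detection on a given graph without eigenvalue conditions.

In this paper, we bound that sample size from both sides, assuming that the precision matrix is supported on the graph and that each useful component explains a given share of the response variance. The lower bound is governed by clique minors. The upper bound is governed by a new width parameter and loses no logarithmic factor. For one useful component with a fixed share of the variance, and components of equal size and bounded average degree, the optimal sample size has order $\sqrt{s_0\log M}+\log M$. For denser graphs, the answer is not determined by the number of unknown parameters. We give graphs with comparable degrees and numbers of edges whose optimal sample sizes have every exponent between $b^{1/2}$ and $b^{3/4}$.

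Section 2 describes the problem and the procedure. Section 3 states the theoretical results, Section 4 gives examples, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Motivation and Methodology

Consider the model $Y=X\beta^0+\epsilon$ with an $n\times p$ design matrix $X$ and support $J_0=\{j:\beta^0_j\ne0\}$. The known graph $G$ has connected components $\mathcal C_1,\dots,\mathcal C_M$. We use the following conditions, where $0<\rho<1$.

**(B1)** The rows of $X$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite and $\Sigma_{jj}=1$. We have $(\Sigma^{-1})_{ij}=0$ whenever $i\ne j$ are not adjacent. The error $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $\sigma>0$.

**(B2)** $J_0$ is a union of components, possibly empty.

**(B3)** Each $\mathcal C_k\subseteq J_0$ satisfies
$$\rho_k:=\frac{(\beta^0_{\mathcal C_k})^T\Sigma_{\mathcal C_k,\mathcal C_k}\beta^0_{\mathcal C_k}}{\operatorname{Var}(y_1)}\ge\rho .$$

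Condition (B1) is the Gaussian case of the model that motivates SRIG, and (B2) is condition (A2) of Yu and Liu. Let $\mathcal R_n(G,\rho)$ be the minimax value of $P(\hat J\ne J_0)$ under (B1)–(B3), with randomized procedures allowed. Define
$$n^*(G,\rho)=\min\{n\ge1:\mathcal R_n(G,\rho)\le1/4\}.$$

### 2.1 Two graph parameters

The Hadwiger number $h(G)$ is the largest number of disjoint connected node sets such that every two are joined by an edge.

For the second parameter, take an ordered partition $W_1,\dots,W_I$ of the nodes into blocks. Let $G_i$ be the graph on $W_1\cup\dots\cup W_i$ in which two nodes are adjacent if $G$ has a path between them whose interior nodes, if any, all lie in later blocks. Let $S_i$ be the set of nodes in earlier blocks that are adjacent to $W_i$ in $G_i$. Let $m_i$ be $|W_i|$ plus the number of edges of $G_i$ inside $W_i$. The *block width* is
$$w(G)=\min_{W_1,\dots,W_I}\ \max_i\ \max\{|S_i|,\sqrt{m_i}\}.$$

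The block width of $G$ is the largest block width of its components. A single block shows that a component with $b$ nodes and $m$ edges has $w\le\sqrt{b+m}$. Singleton blocks show that $w(G)\le\max\{\operatorname{tw}(G),1\}$, where $\operatorname{tw}$ is the treewidth.

### 2.2 The selection procedure

If $\Sigma$ were known, we could test a component $\mathcal C$ with the statistic $Y^TQY$, where $Q$ is the traceless part of $X_{\mathcal C}\Sigma_{\mathcal C,\mathcal C}^{-1}X_{\mathcal C}^T/n$. The next result supplies a substitute for $Q$ that does not use $\Sigma$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

**Proposition 1** *Let $V$ be a linear space of symmetric $d\times d$ matrices with dimension $m\ge d$. Let $N\ge C_1\sqrt m$ be a multiple of 16. There is a randomized rule that maps $Z\in\mathbb R^{N\times d}$ to a traceless symmetric $N\times N$ matrix $H$ with*
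$$\|H\|_F\le C\sqrt d,\qquad \|H\|\le C(1+\sqrt{d/N}),$$
*and that has the following property. If the rows of $Z$ are i.i.d. $N(0,\Sigma)$, $\Sigma^{-1}\in V$ and $\beta^T\Sigma\beta=1$, then*
$$P\{(Z\beta)^TH(Z\beta)<N\}\le Cd/N^2 .$$

We always use the rule in the symmetrized form $U^TH(UZ)U$, where $U$ is an independent Haar orthogonal matrix. This preserves the stated properties.

Given a tuning parameter $L\ge1$, treat each component $\mathcal C$ as follows.

**Step 1** If $n\ge2|\mathcal C|$, let $Q$ be the traceless part of the projection onto the column space of $X_{\mathcal C}$, and go to Step 3.

**Step 2** Otherwise, take an ordered partition of $\mathcal C$ of minimal width, and let $N$ be the largest multiple of 16 not exceeding $n/2$. For each block, use $X_{S_i}$ to choose an $n\times N$ matrix $O_i$ with orthonormal columns and $O_i^TX_{S_i}=0$. Apply Proposition 1 to $O_i^TX_{W_i}$, with $V$ the symmetric matrices supported on the diagonal and on the edges of $G_i$ inside $W_i$. Call the result $H_i$, and set $Q=\sum_iO_iH_iO_i^T$.

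**Step 3** Select $\mathcal C$ if
$$Y^TQY>\frac{4\|Y\|_2^2}{n}\left(\|Q\|_F\sqrt L+\|Q\|L\right).$$

## 3 Theoretical Properties

Throughout this section, $n_0=(\sqrt{b\log M}+\log M)/\rho$.

### 3.1 Lower bounds

**Theorem 1** *(a) If $h(G)\ge3$ and $n<h(G)$, then $\mathcal R_n(G,\rho)\ge1/2$ for every $\rho\in(0,1)$.*

*(b) If $G$ has $M\ge4$ components of size $b$, $\rho\le1/2$ and $n\le n_0/16$, then $\mathcal R_n(G,\rho)\ge3/8$.*

**Remark 1.** Part (a) extends the lower bound of Kong and Valiant (2018) from complete graphs to clique minors, with an explicit threshold and standardized predictors. Part (b) is a standard argument and holds even if $\Sigma=I$ is known. Both parts apply to SRIG with any weights and tuning parameter computed from $(X,Y,G)$.

### 3.2 Model selection consistency

**Theorem 2** *Assume (B1)–(B3), and suppose that each component has at most $b$ nodes. If $L\ge1$ and*
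$$n\ge C_0\left\{w(G)+\frac{\sqrt{bL}+L}{\rho}\right\},$$
*then the procedure of Section 2.2 satisfies $P(\hat J\ne J_0)\le3Me^{-L}+1/(8L)$.*

**Remark 2.** The choice $L=2\log M+4$ gives an error probability below $1/4$, which tends to zero as $M\to\infty$. The unknown precision matrix costs only the additive term $w(G)$. This cost does not depend on the signal strength or the condition number.

**Remark 3.** Theorem 2 does not contain Theorem 4 of Yu and Liu. Their theorem also recovers signs, and it does not tie the graph to $\Sigma^{-1}$. It uses a minimum coefficient condition in place of (B3), together with weights that already separate $J_0$ from its complement. Theorem 2 concerns only the support and allows $n$ to be much smaller than $s_0$.

### 3.3 When the bounds agree

For a graph $F$, let $F[t]$ be obtained by replacing each node with a clique of $t$ predictors and each edge with a complete bipartite graph. This is the predictor graph of a network with $t$ attributes per node (Kolar et al. (2014)), such as brain regions with $t$ imaging features each.

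**Theorem 3** *Let $F$ be connected with degrees at most $\Delta$, where $\Delta\ge1$. If $F[t]$ has $b\ge3$ nodes, then*
$$w(F[t])\le C\Delta\left\{h(F[t])\log^5b+\sqrt b\,\log^2b\right\}.$$

**Corollary 1** *Let $G$ have $M\ge4$ components of size $b\ge3$, and let $\rho\le1/2$. Then*
$$c\{h(G)+n_0\}\le n^*(G,\rho)\le C\{w(G)+n_0\}.$$
*In particular, with $\asymp$ denoting equality up to absolute constants:*

*(a) If $G$ is chordal, then $n^*\asymp h(G)+n_0$.*

*(b) If each component has at most $Kb\log M$ edges, where $K\ge1$, then $cn_0\le n^*\le C\sqrt K\,n_0$.*

*(c) For $b-1\le m\le\binom b2$, the maximum of $n^*$ over such graphs with at most $m$ edges per component is $\asymp\sqrt m+n_0$.*

*(d) If each component has the form $F[t]$ with $F$ of maximum degree at most $\Delta$, then*
$$c\{h(G)+n_0\}\le n^*\le C\Delta\log^5b\,\{h(G)+n_0\}.$$

**Remark 4.** Suppose that only the components are known and nothing is assumed within them. This is the case of complete components, so $n^*\asymp b+n_0$. For fixed $\rho$ and $M$, a known sparse graph inside the components therefore lowers the sample size from order $b$ to order $\sqrt b$.

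## 4 Examples

Take $M=4$ and $\rho=1/2$. Let each component be $F[t]$, where $F$ is connected with $t$ nodes and degrees at most four. Then $b=t^2$ and $n_0\asymp b^{1/2}$. In every example, the degrees have order $b^{1/2}$ and the number of edges has order $b^{3/2}$. We use the inequality $w(F[t])\le t\,w(F)$, proved in Section S4.

**Example 1 (path)** The graph is chordal with $h=2t$, so $n^*\asymp b^{1/2}$.

**Example 2 (subdivided grid)** Let $F$ be a subdivision of the $g\times g$ grid, where $2\le g\le\sqrt t$. Its treewidth is $g$, so $w\le gt$. The $g$ sets formed by row $i$ together with column $i$ are connected, meet pairwise, and cover each node at most twice. Taking $\lfloor t/2\rfloor$ disjoint copies of each in $F[t]$ gives $h\ge g\lfloor t/2\rfloor$. Hence $n^*\asymp gt$, which ranges from $b^{1/2}$ to $b^{3/4}$.

**Example 3 (subdivided expander)** Take a cubic graph with order $t^{1/2}$ nodes, treewidth of order $t^{1/2}$ and a clique minor of order $t^{1/4}$. Random cubic graphs have these properties, by their expansion and by Fountoulakis et al. (2009). Let $F$ be a subdivision of it. Use the original nodes as the first block and singletons afterwards. This gives $w\le Ct^{5/4}$, while $h\ge t\,h(F)\ge ct^{5/4}$. Thus $n^*\asymp b^{5/8}$. The treewidth of $G$ and the square root of its number of edges both have the larger order $b^{3/4}$.

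## 5 Conclusion

Under (B1)–(B3), the cost of an unknown and arbitrarily ill-conditioned precision matrix lies between the Hadwiger number and the block width of the predictor graph. This determines the optimal sample size, up to the stated factors, for the classes in Corollary 1. Two questions remain open. We do not know whether $h(G)+n_0$ is the right order, up to logarithms, for every graph. We also do not know whether a rule as in Proposition 1 can be computed in polynomial time.

## Supplementary Material

We use Gaussian concentration, the Gaussian Poincaré inequality and the following standard bounds (Boucheron et al. (2013)). If $z$ is standard Gaussian and $A$ is symmetric and traceless, then
$$Ee^{\lambda z^TAz}\le e^{2\lambda^2\|A\|_F^2}\ \text{ for }|\lambda|\|A\|\le\tfrac14,\qquad P(z^TAz>2\|A\|_F\sqrt L+2\|A\|L)\le e^{-L}.\tag{1}$$
Also, $P(\chi^2_n<n/2)\le e^{-n/16}$ and $P(\chi_n^2>2n)\le e^{-n/8}$.

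### S1 Proof of Theorem 1

We may allow some coefficients in a useful component to vanish. Indeed, such a vector is a limit of vectors with full support on that component and the same explained variance, and the laws of the data converge in total variation.

**Part (a), complete component.** First let one component be a clique on $h>n$ nodes, where $h\ge3$. Give the other components identity covariance and zero coefficients, and omit them from the notation.

Let $v$ be uniform on a small closed cap of the unit sphere in $\mathbb R^h$, centered at $v_0=h^{-1/2}(1,\dots,1)^T$. For $0\le\eta<1$, let $D_{v,\eta}$ be diagonal with entries $\{1-(1-\eta^2)v_j^2\}^{-1/2}$. Take independent standard Gaussian $Z\in\mathbb R^{n\times h}$ and $a,\xi\in\mathbb R^n$, and set
$$X_\eta=\{Z(I-vv^T)+\eta av^T\}D_{v,\eta}.$$
Given $v$ and $\eta>0$, this design satisfies (B1), and $a=X_\eta D_{v,\eta}^{-1}v/\eta$. Thus $Y=\sqrt\rho\,a+\sqrt{1-\rho}\,\xi$ makes the component useful, whereas $Y=\xi$ gives $J_0=\emptyset$.

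We claim that $(v,Z)\mapsto X_0$ has a surjective differential almost everywhere. Put $\kappa(v)=(v_j\sqrt{1-v_j^2})_j$, so that $X_0\kappa=0$. Since $h\ge3$, the differential of $\kappa$ at $v_0$ is a nonzero multiple of the identity, and $\kappa(v_0)$ is parallel to $v_0$. On a small cap, $\kappa$ and its tangential derivatives therefore span $\mathbb R^h$.

Varying $Z$ produces every $\dot X$ with $\dot X\kappa=0$. Varying $v$ gives $\dot X\kappa=-X_0\dot\kappa$. This ranges over $\mathbb R^n$, because $X_0$ has rank $n$ almost surely. The claim follows.

For fixed $a$, the maps $(v,Z)\mapsto X_\eta$ converge locally in $C^1$ as $\eta\to0$. Near a point of surjectivity, append coordinates that make the limiting map a diffeomorphism. The same coordinates work for small $\eta$. The change of variables formula and Scheffé's lemma give convergence in total variation of the image measures on each such neighborhood, and countably many neighborhoods cover almost all of the domain.

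Hence the law of $X_\eta$ given $a$ converges in total variation to that of $X_0$, which does not depend on $a$. By dominated convergence, the two mixture laws of $(X_\eta,Y)$ have the same limit. This gives $\mathcal R_n\ge1/2$.

**Part (a), general graph.** We contract edges by strong couplings. Minors were used to transfer a different Gaussian lower bound by Kelner et al. (2021).

Enlarge the $h=h(G)$ sets of a clique minor until they partition their component. Choose a spanning tree with root $o_i$ in set $i$. For $i\ne i'$, let $j_{ii'}$ in set $i$ and $j_{i'i}$ in set $i'$ be the ends of an edge, and put $j_{ii}=o_i$. Given a positive definite $h\times h$ correlation matrix $\Sigma_*$, consider the quadratic form
$$\tau^{-2}\sum_{\text{tree edges }jj'}(x_j-x_{j'})^2+\sum_{i,i'}(\Sigma_*^{-1})_{ii'}\,x_{j_{ii'}}x_{j_{i'i}} .$$
Its matrix is supported on $G$. Let $\Lambda_\tau x=(u,\zeta)$, where $u_i=x_{o_i}$ and $\zeta_{jj'}=(x_j-x_{j'})/\tau$. This linear bijection does not depend on $\Sigma_*$.

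In the new coordinates the form has matrix $\Sigma_*^{-1}\oplus I+O(\tau)$. For small $\tau$ it therefore defines a Gaussian vector $x$ with $\operatorname{Cov}(\Lambda_\tau x)=\Sigma_*\oplus I+O(\tau)$. For $j$ in set $i$, the variable $x_j$ equals $u_i$ plus $\tau$ times a signed sum of the $\zeta$'s. Hence
$$\operatorname{Var}(x_j)=\operatorname{Var}(u_i)+O(\tau^2),\qquad \operatorname{Var}(u_i)=1+O(\tau).$$
Standardizing $x$ thus changes $\Lambda_\tau x$ by $O(\tau)$ in $L^2$, and it preserves the zeros of the precision matrix.

Apply this construction to the correlation matrices of the clique case, with $\eta>0$ fixed. The error terms are uniform over the cap. Define $a$ by standardizing the same linear combination of the root variables. As $\tau\to0$, both transformed experiments converge in total variation to the clique experiments with independent noise appended. Letting $\eta\to0$ completes the proof.

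**Part (b).** Take $\Sigma=I$ and $\operatorname{Var}(y_1)=1$. Under $P_k$, let $\beta^0_{\mathcal C_k}=\sqrt\rho\,u$ with $u$ uniform on $\{\pm b^{-1/2}\}^b$, and let all other coefficients vanish. Under $P_0$, let $\beta^0=0$. Convexity gives
$$\mathrm{KL}(P_k\|P_0)\le-\tfrac n2\log(1-\rho)\le n\rho .$$

Let $s=u^Tu'$ for an independent copy $u'$. The Gaussian likelihood ratio satisfies $E_0(dP_k/dP_0)^2=E(1-\rho s)^{-n}$. Moreover, $Ee^{\lambda s}\le e^{\lambda^2/(2b)}$, and $Ee^{\lambda s^2}\le(1-2\lambda/b)^{-1/2}$ for $0\le\lambda<b/2$. If $n\rho\le b/4$, the Cauchy–Schwarz inequality gives
$$\mathrm{KL}(P_k\|P_0)\le\log Ee^{n\rho s+n\rho^2s^2}\le\frac{n^2\rho^2}b+\frac{2n\rho^2}b .$$
In all cases, the divergence is thus at most $\min\{n\rho,4n^2\rho^2/b\}$. For $n\le n_0/16$ this is at most $(\log M)/8$. Fano's inequality gives $\mathcal R_n\ge1-1/8-\log2/\log M\ge3/8$. ∎

### S2 Proof of Proposition 1

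If $d\le N/2$, take $H=4(\Pi-dI/N)$, where $\Pi$ projects onto the column space of $Z$. Then $(Z\beta)^TH(Z\beta)\ge2\|Z\beta\|_2^2$, and the failure probability is at most $e^{-N/16}$.

From now on, let $r=N/2<d$. Let $Z^{(1)}$ and $Z^{(2)}$ be the first and last $r$ rows of $Z$. Let $T$ be the orthogonal projection of $Z^TZ$ onto $V$, which is a sufficient statistic.

The plan is as follows. Lemmas 1–3 show that $T$ says little about $Z^{(1)}$. Lemma 4 shows that a fixed weighted Gram matrix of $Z^{(1)}$ is extremely unlikely to be nearly a multiple of the identity. The same then holds for weights chosen from $T$, and duality produces $H$.

**Lemma 1** *Let $W$ be an $r\times d$ standard Gaussian matrix. Let $V$ be any $m$-dimensional space of symmetric $d\times d$ matrices, with the Frobenius inner product, and let $\Gamma$ be the quadratic form $A\mapsto\|WA\|_F^2$ on $V$. If $r\ge C\sqrt m$, then $P\{\det\Gamma<(cr)^m\}\le C/r^2$.*

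*Proof.* We first show that with $k\ge C_2\sqrt m$ rows, the form has at least $\lceil m/8\rceil$ eigenvalues of size at least $k/64$, except with probability $e^{-k/128}$.

Let $B_1,\dots,B_m$ be an orthonormal basis of $V$, and put $S=\sum_aB_a^2$, so that $\operatorname{tr}S=m$. Let $\Pi$ be the spectral projection of $S$ for eigenvalues above $2\sqrt m$, and let $\Pi'=I-\Pi$. The rank of $\Pi$ is at most $\sqrt m/2$, so Bessel's inequality gives $\sum_a\|\Pi B_a\Pi\|_F^2\le m/4$. By symmetry,
$$1=\|B_a\|_F^2\le\|\Pi B_a\Pi\|_F^2+2\|B_a\Pi'\|_F^2 .$$
Therefore $\sum_a\|B_a\Pi'\|_F^2\ge3m/8$.

Let $\Gamma'\preceq\Gamma$ be the form $A\mapsto\|WA\Pi'\|_F^2$, and put $D=E\Gamma'/k$. Then $0\preceq D\preceq I$ and $\operatorname{tr}D\ge3m/8$. So at least $m/4$ eigenvalues of $D$ are at least $1/8$. Moreover,
$$E\|\Gamma'/k-D\|_F^2\le\frac2k\sum_{a,a'}\|B_a\Pi'B_{a'}\|_F^2=\frac2k\operatorname{tr}(\Pi'S\Pi'S)\le\frac{4m^{3/2}}k .$$
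For large $C_2$, we have $\|\Gamma'/k-D\|_F^2\le m/2048$ with probability at least $1/2$. On that event, the Hoffman–Wielandt inequality gives at least $m/8$ eigenvalues of $\Gamma$ of size at least $k/16$. Each singular value of $A\mapsto WA$ is a 1-Lipschitz function of $W$. Gaussian concentration now proves the claim.

Next, split the $r$ rows into batches of sizes $k_j=\lfloor r/(2j^2)\rfloor$, and put $V_1=V$. Given $V_j$ of dimension $m_j\ge1$, apply the claim to batch $j$ and $V_j$. Let $V_{j+1}$ be the orthogonal complement in $V_j$ of the top $\lceil m_j/8\rceil$ eigenvectors.

Since $m_j\le(7/8)^{j-1}m$, the assumption $r\ge C\sqrt m$ ensures that $k_j\ge r/(4j^2)\ge C_2\sqrt{m_j}$. There are at most $C\log r$ rounds. The probability that some round fails is at most $C(\log r)e^{-cr/\log^2r}\le C/r^2$.

If $R$ is positive semidefinite on $U\oplus U'$, expansion in principal minors gives
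$$\det\{(\lambda I_U\oplus0)+R\}\ge\lambda^{\dim U}\det(R|_{U'}).$$
Applying this in each round, we obtain
$$\det\Gamma\ge\prod_j(k_j/64)^{m_j-m_{j+1}}\ge(r/256)^m\prod_jj^{-2m_j}\ge(cr)^m.\qquad∎$$

The next lemma is a Gaussian form of Crofton's formula. Kane (2011) used the same idea for hypersurfaces.

**Lemma 2** *Let $\psi:\mathbb R^D\to\mathbb R^m$ have quadratic forms as coordinates, and let $J=\det(\psi'\psi'^T)^{1/2}$, where $\psi'$ is the Jacobian matrix. For standard Gaussian $z$ and every Borel set $A$,*
$$E[1\{\psi(z)\in A\}J(z)]\le\operatorname{vol}(A).$$

*Proof.* Let $\Xi$ be a $D\times(m+1)$ standard Gaussian matrix, and put $\Phi(\theta)=\psi(\Xi\theta)$ on the unit sphere $\mathbb S^m$. By Bézout's theorem, each value has at most $2^{m+1}$ preimages with nonzero Jacobian. The area formula gives
$$\int_{\mathbb S^m}1\{\Phi\in A\}\,|\det\Phi'|\le2^{m+1}\operatorname{vol}(A).$$
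For fixed $\theta$, the vector $\Xi\theta$ is independent of the restriction of $\Xi$ to $\theta^\perp$. The left side therefore has expectation
$$|\mathbb S^m|\;E|\det\Xi_m|\;E[1\{\psi(z)\in A\}J(z)],$$
where $\Xi_m$ is an $m\times m$ standard Gaussian matrix. Finally, $|\mathbb S^m|\,E|\det\Xi_m|=2(2\pi)^{m/2}\ge2^{m+1}$. ∎

The following bound is in the spirit of approximate max-information (Dwork et al. (2015)).

**Lemma 3** *For every $\Sigma$ with $\Sigma^{-1}\in V$ and every measurable $f$ with values in $[0,1]$,*
$$Ef(Z^{(1)},T)\le(CN/\sqrt m)^m\sup_{t\in V}Ef(Z^{(1)},t)+Cd/N^2 .$$

*Proof.* Replace $Z$ by $Z\Sigma^{-1/2}$ and $V$ by $\Sigma^{1/2}V\Sigma^{1/2}$. This changes $T$ by an invertible linear map, so we may assume $\Sigma=I$. In an orthonormal basis $(B_a)$ of $V$, we have $T=\psi(Z^{(1)})+\psi(Z^{(2)})$, where $\psi(W)_a=\operatorname{tr}(WB_aW^T)$. Here $\psi'\psi'^T=4\Gamma$.

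By Lemmas 1 and 2, after an event of probability $C/r^2$ is removed, $\psi(Z^{(2)})$ has a subprobability density bounded by $(4cr)^{-m/2}$. The same bound holds for $T$ given $Z^{(1)}$.

Next, $E\|T-ET\|_2\le\sqrt{2Nm}\le N^{3/2}/2$. The gradient of $\|T-ET\|_2$ with respect to $Z$ has the form $2ZA$ with $\|A\|_F=1$. By the Poincaré inequality, its variance is at most $4Nd$. Hence
$$P(\|T-ET\|_2>N^{3/2})\le16d/N^2 .$$
The ball of radius $N^{3/2}$ in $\mathbb R^m$ has volume at most $(2\pi eN^3/m)^{m/2}$. Integrating $f$ over this ball against the density bound proves the lemma. ∎

**Lemma 4** *Let $K\ne0$ be a fixed positive semidefinite matrix, let $R=Z^{(1)}KZ^{(1)T}$, and put $c_1=1/512$. Then*
$$P\left\{\Big\|R-\frac{\operatorname{tr}R}rI\Big\|_*\le c_1\sqrt{r/d}\,\operatorname{tr}R\right\}\le2e^{-c_1r^2}.\tag{2}$$

*Proof.* We may assume $\Sigma=I$. Put $g=\operatorname{tr}R/r$, which is positive almost surely, and $l=r/8$. Split $Z^{(1)}$ into $Z_1$ and $Z_2$, with $4l$ rows each. Write $s_j$ for the $j$th largest singular value. Let the columns of $U$ be the top $l$ left singular vectors of $KZ_1^T$.

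The matrix $Z_2U$ is $4l\times l$ standard Gaussian. Its nuclear norm is $\sqrt l$-Lipschitz. Its mean is at least $l\,Es_l(Z_2U)\ge l(\sqrt{4l}-\sqrt l)=l^{3/2}$. Thus, except with probability $e^{-l^2/8}+e^{-ld/2}\le2e^{-c_1r^2}$,
$$\|Z_2U\|_*\ge l^{3/2}/2,\qquad\|Z_1\|_F^2\le8ld .$$
The second inequality implies $s_l(Z_1)\le\sqrt{8d}$.

Suppose that the event in (2) also holds. Then $\|Z_1KZ_1^T-gI\|_*\le c_1rg$, so $s_{2l}(Z_1KZ_1^T)\ge g/2$. Since $s_{2l}(AB)\le s_l(A)s_l(B)$, we get $s_l(KZ_1^T)\ge g/(6\sqrt d)$. Therefore
$$\|R-gI\|_*\ge\|Z_2KZ_1^T\|_*\ge s_l(KZ_1^T)\,\|Z_2U\|_*\ge\frac{g\,l^{3/2}}{12\sqrt d}>c_1\sqrt{r/d}\;rg ,$$
which is a contradiction. ∎

**Reduction to a finite prior.** Put $\gamma=c_1r\sqrt{r/d}/4$. Let $\mathcal H$ be a finite 1-net, in operator norm, of the traceless symmetric $r\times r$ matrices of norm at most $4N/\gamma$. After padding with zeros, its elements satisfy the norm bounds in Proposition 1.

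The randomized rules with values in $\mathcal H$ form a convex, weak-star compact subset of $(L^\infty)^{\mathcal H}$. Each failure probability is affine and continuous on this set. By the minimax theorem (Fan (1953)), it suffices to bound the Bayes risk for every finitely supported prior on pairs $(\Sigma,\beta)$ with $\Sigma^{-1}\in V$ and $\beta^T\Sigma\beta=1$.

Fix such a prior. The posterior law of $\beta$ depends only on $T$. Call it $\pi_T$, and note that Bayes' formula defines $\pi_t$ for every $t\in V$. Write
$$\alpha_\beta=Z^{(1)}\beta,\qquad A_\beta=\alpha_\beta\alpha_\beta^T-\|\alpha_\beta\|_2^2I/r,\qquad\varepsilon=d/N^2 .$$
Call $\beta$ *typical* if $r/2\le\|\alpha_\beta\|_2^2\le2r$. Let $\mathcal D$ be the set of probability measures $\nu\le\pi_T/\varepsilon$ carried by typical vectors. Call $Z$ *bad* if $\|\int A_\beta\,d\nu\|_*<\gamma$ for some $\nu\in\mathcal D$.

**Bad designs are rare.** We use Maurey's sampling method (Pisier (1981)). Put $q=\lceil256d/c_1^2\rceil$ and $q'=\lceil4q/\varepsilon\rceil$. Draw $\beta_1,\dots,\beta_{q'}$ independently from $\pi_T$. Let $\mathcal E$ be the event that, for some set $J$ of $q$ indices, the event in (2) holds with $K=q^{-1}\sum_{j\in J}\beta_j\beta_j^T$.

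Apply Lemma 3 with $f(z,t)$ equal to the probability of $\mathcal E$ when $Z^{(1)}=z$ and the draws come from $\pi_t$. By Lemma 4 and a union bound,
$$P(\mathcal E)\le(CN/\sqrt m)^m(5eN^2/d)^q\cdot2e^{-c_1r^2}+Cd/N^2\le Cd/N^2 .$$
The last step holds for large $C_1$, since $d\le m\le N^2/C_1^2$ and $x\log(C/x)\to0$ as $x\to0$.

Now condition on a bad $Z$ with witness $\nu$. Accept each $\beta_j$ with probability $\varepsilon(d\nu/d\pi_T)(\beta_j)$. By Chebyshev's inequality, at least $q$ draws are accepted with probability at least $3/4$. Given this, the first $q$ accepted draws are i.i.d. from $\nu$.

Let $\bar A$ be the average of their matrices $A_\beta$. As $\|A_\beta\|_F\le2r$,
$$E\Big\|\bar A-\int A_\beta\,d\nu\Big\|_*\le\frac{2r\sqrt r}{\sqrt q}\le\frac\gamma2 .$$
Hence $\|\bar A\|_*\le2\gamma$ with probability at least $1/2$. The corresponding matrix $R$ has trace at least $r/2$, so $\mathcal E$ then occurs. Thus $P(Z\text{ is bad})\le\frac83P(\mathcal E)\le Cd/N^2$.

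**Choice of $H$.** Suppose that $Z$ is not bad and $\mathcal D\ne\emptyset$. The nuclear norm is dual to the operator norm. By the finite-dimensional minimax theorem, there is a symmetric $H_0$ with $\|H_0\|\le1$ and $\int\langle H_0,A_\beta\rangle\,d\nu\ge\gamma$ for all $\nu\in\mathcal D$. Replace $H_0$ by its traceless part, which has norm at most 2. Then $\langle H_0,A_\beta\rangle=\alpha_\beta^TH_0\alpha_\beta$.

The typical vectors with $\alpha_\beta^TH_0\alpha_\beta<\gamma$ have posterior mass less than $\varepsilon$. Otherwise, conditioning $\pi_T$ on them would give an element of $\mathcal D$ that violates the choice of $H_0$.

Let $H\in\mathcal H$ be within distance 1 of $2NH_0/\gamma$. Then $\alpha_\beta^TH\alpha_\beta\ge2N-2r=N$ for all typical $\beta$ outside a set of mass $\varepsilon$. If $\mathcal D=\emptyset$, the typical vectors have mass less than $\varepsilon$, and the same conclusion holds for any $H$.

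The expected posterior mass of the atypical vectors is $P(\chi_r^2\notin[r/2,2r])$. So the Bayes risk is at most $Cd/N^2+\varepsilon+2e^{-r/16}\le Cd/N^2$. ∎

### S3 Proof of Theorem 2

Fix a component $\mathcal C$, and let $a=X_{\mathcal C}\beta$ for a fixed $\beta$ normalized so that $a\sim N(0,I_n)$. We first show that, except with probability $Cb/n^2$,
$$\|Q\|_F\le C\sqrt b,\qquad\|Q\|\le C(1+\sqrt{b/n}),\qquad a^TQa\ge n/8,\qquad\|a\|_2^2\le2n.\tag{3}$$
It suffices to prove this with $b=|\mathcal C|$. If $n\ge2b$, it follows from $a^TQa\ge\|a\|_2^2/2$ and the chi-square bounds.

Assume that $n<2b$. For large $C_0$ we have $n/4\le N\le n-w(G)$ and $N\ge C_1w(G)$, so Step 2 is well defined. Also $N<b$.

**Independent residuals.** The precision matrix of the predictors in $W_1\cup\dots\cup W_i$ is a Schur complement, and it is supported on $G_i$. Hence
$$X_{W_i}=X_{S_i}\Theta_i+E_i$$
for a deterministic matrix $\Theta_i$. The $E_i$ are independent, with i.i.d. $N(0,\Sigma_i)$ rows, and $\Sigma_i^{-1}$ lies in the space used in Step 2.

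We can therefore write $a=\sum_i\sqrt{\omega_i}\,a_i$, where $a_i=E_i\beta_i$, $\beta_i^T\Sigma_i\beta_i=1$, $\omega_i\ge0$ and $\sum_i\omega_i=1$. Put
$$d_i=|W_i|,\qquad Q_i=O_iH_iO_i^T,\qquad\bar Q_i=\sum_{j\le i}Q_j,\qquad u_i=\sum_{j\le i}\sqrt{\omega_j}\,a_j .$$

Let $\mathcal F_i$ be generated by the first $i$ blocks and their randomizations. Given $\mathcal F_{i-1}$, the matrix $O_i^TX_{W_i}=O_i^TE_i$ has i.i.d. $N(0,\Sigma_i)$ rows. By Proposition 1 and a union bound,
$$P(a_i^TQ_ia_i<N\text{ for some }i)\le C\sum_id_i/N^2\le Cb/n^2.\tag{4}$$
By symmetrization, $(O_i^Ta_i,H_i)$ is conditionally distributed as $(U^T\alpha,U^THU)$. Here $U$ is Haar and independent of $(\alpha,H)$, $\|H\|_F^2\le Cd_i$, and $\|H\|\le C\sqrt{b/N}$.

**Norm of $Q$.** If $\theta$ is uniform on the unit sphere of $\mathbb R^N$, then $N\theta^TH\theta$ is the conditional mean of $z^THz$ given $z/\|z\|_2=\theta$. Fix a unit vector $e\in\mathbb R^n$ and take $\lambda=c\sqrt{N/b}$. Jensen's inequality, (1) and successive conditioning give
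$$E\exp(\pm\lambda Ne^T\bar Q_ie)\le e^{CN}.$$
A $1/4$-net of the sphere with at most $9^n$ points now shows that
$$P(\|\bar Q_i\|>s\sqrt{b/n})\le e^{-csn}\qquad\text{for all }s\ge C.$$
Since $\|Q\|_F\le\sqrt n\|Q\|$, this proves both norm bounds in (3). It also gives $E\|\bar Q_i\|^4\le C(b/n)^2$.

**Signal.** Telescoping $u_i^T\bar Q_iu_i$ gives $a^TQa=\sum_i\omega_ia_i^TQ_ia_i+\sum_iD_i$, where
$$D_i=u_{i-1}^TQ_iu_{i-1}+2\sqrt{\omega_i}\,a_i^TQ_iu_{i-1}+2\sqrt{\omega_i}\,a_i^T\bar Q_{i-1}u_{i-1}+\omega_ia_i^T\bar Q_{i-1}a_i .$$
Each term has mean zero given $\mathcal F_{i-1}$. For the first two, this follows from the Haar rotation and $\operatorname{tr}H=0$. For the last two, it follows from $a_i\sim N(0,I)$ and $\operatorname{tr}\bar Q_{i-1}=0$.

Up to constants, the four conditional second moments are at most
$$\frac{d_i\|u_{i-1}\|_2^4}{N^2},\qquad\frac{\omega_ib\|u_{i-1}\|_2^2}N,\qquad\omega_i\|\bar Q_{i-1}\|^2\|u_{i-1}\|_2^2,\qquad\omega_i^2n\|\bar Q_{i-1}\|^2 .$$
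As $E\|u_{i-1}\|_2^4\le3n^2$, we obtain $ED_i^2\le C(d_i+\omega_ib)$, and hence $E(\sum_iD_i)^2\le Cb$. Together with (4), Chebyshev's inequality gives $a^TQa\ge N/2\ge n/8$ except with probability $Cb/n^2$. This proves (3).

**Selection errors.** Step 3 is invariant to the scale of $Y$, so take $\operatorname{Var}(y_1)=1$. We may assume $n\ge16L$. For a component outside $J_0$, the vector $Y\sim N(0,I)$ is independent of $Q$. By (1) and the chi-square bound, this component is selected with probability at most $2e^{-L}$.

For a useful component, write $Y=\sqrt{\rho_k}\,a+\sqrt{1-\rho_k}\,\xi$, with $\xi\sim N(0,I)$ independent of $(a,Q)$. On the event (3), except with probability $2e^{-L}$,
$$Y^TQY\ge\rho_kn/8-4\|Q\|\sqrt{\rho_knL}-2\|Q\|_F\sqrt L-2\|Q\|L .$$
Also $\|Y\|_2^2\le2n$ except with probability $e^{-L}$. The subtracted terms and the threshold in Step 3 then sum to at most
$$C\left(\sqrt{\rho_knL}+\sqrt{bL}+L\right),$$
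which is less than $\rho_kn/8$ for large $C_0$.

There are at most $1/\rho$ useful components. The total error probability is therefore at most
$$3Me^{-L}+\frac{Cb}{\rho n^2}\le3Me^{-L}+\frac1{8L}.\qquad∎$$

### S4 Proofs of Theorem 3 and Corollary 1

Replacing each node in an ordered partition of $F$ by its $t$ copies multiplies $|S_i|$ by $t$ and $m_i$ by at most $t^2$. Hence $w(F[t])\le t\,w(F)$.

If $F$ has one node, the theorem is immediate. If $t<C_3\Delta\log^4b$, a single block gives
$$w(F[t])\le\sqrt{bt(\Delta+1)}\le C\Delta\sqrt b\log^2b .$$
We may therefore assume that $F$ has at least two nodes and that $t\ge C_3\Delta\log^4b$, with $C_3$ large.

For a node set $D$ of $F$, let $\partial(D)$ be the number of edges leaving it. We use the following theorem of Räcke (2002); see also Harrelson et al. (2003).

> Every connected graph with at most $b$ nodes has a rooted tree of node sets, called clusters, with $\ell\le C\log b$ levels. The root is the whole node set, the leaves are the singletons, and the children of each cluster partition it. If a collection of unit demands between pairs of nodes has at most $x\,\partial(D)$ pairs separated by each cluster $D$, then it can be routed fractionally with flow at most $Cx\log^3b$ on each edge.

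After repeated clusters are suppressed, there are at most $2b$ clusters. Define $f(D)=\partial(D)^2$ for singletons. For other clusters, define
$$s(D)=\sum_{D'\text{ child of }D}f(D'),\qquad f(D)=\min\{\partial(D)^2,s(D)\}.$$
Put $k=w(F)/2$.

**Step 1: some cluster has $s(D)\ge k^2$.** Suppose not. Call $D$ *closed* if it is a singleton or $\partial(D)^2\le s(D)$. The root is closed. A closed nonsingleton $D$ is partitioned by its maximal closed proper subclusters $D_1,D_2,\dots$. Unfolding the recursion gives
$$\partial(D)^2\le s(D)=\sum_j\partial(D_j)^2<k^2 .$$

Let $\operatorname{bd}(D)$ be the set of nodes of $D$ with a neighbor outside $D$, and put
$$W_D=\Big(\bigcup_j\operatorname{bd}(D_j)\Big)\setminus\operatorname{bd}(D).$$
Along the chain of closed clusters from the root to a node, that node enters the boundary exactly once and then stays in it. So the nonempty sets $W_D$ partition the nodes. Order them so that ancestors come first.

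Within $D$, the nodes earlier than $W_D$ are those of $\operatorname{bd}(D)$, and the later nodes are those of the sets $D_j\setminus\operatorname{bd}(D_j)$. A path from $W_D$ whose interior nodes are all later cannot leave $D$. Hence $W_D$ has at most $\partial(D)<k$ earlier neighbors.

If such a path has an interior node, it stays in a single $D_j$. The number of nodes and edges counted for $W_D$ is therefore at most
$$\sum_j\left\{\binom{\partial(D_j)+1}2+\frac{\partial(D_j)}2\right\}\le\frac32k^2 .$$
This gives $w(F)<2k$, a contradiction.

**Step 2: random sets that tend to intersect.** Fix $D_0$ with $s(D_0)\ge k^2$. Give it mass one, and recursively divide the mass of each cluster among its children in proportion to $f$. By induction, the resulting probability measure $\mu$ satisfies
$$\mu(D)\le f(D)/k^2\le\partial(D)^2/k^2\qquad\text{for every cluster }D\subsetneq D_0 .$$

Starting from $D_0$, retain each child $D'$ of a retained cluster $D$ independently with probability $\sqrt{\mu(D')/\mu(D)}$. Let $R$ be the set of retained nodes. Then
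$$P(R\cap D\ne\emptyset)\le\sqrt{\mu(D)}\le\partial(D)/k\qquad(D\subsetneq D_0).\tag{5}$$

We use the second moment argument for percolation on trees (Lyons (1992)). Let $R'$ be an independent copy of $R$, and let $D_{uv}$ be the smallest cluster containing $u$ and $v$. Then $E|R\cap R'|=1$ and
$$E|R\cap R'|^2=\sum_{u,v\in D_0}\frac{\mu(u)\mu(v)}{\mu(D_{uv})}\le\sum_{D\subseteq D_0}\mu(D)\le\ell .$$
Thus $P(R\cap R'\ne\emptyset)\ge1/\ell$.

**Step 3: a clique minor.** We now build pairwise intersecting connected sets that use each node only a few times, as in the fractional Hadwiger number of Fox (2011). Put
$$q=\left\lfloor\frac{c_2tk}{\Delta\log^5b}\right\rfloor\le b,\qquad j=\lceil3\ell\log b\rceil,\qquad x=\frac{6qj}k+6\log b,$$
where $c_2$ is small. We may assume $q\ge2$, since otherwise $h(F[t])\ge1$ already gives the theorem.

Form $q$ independent sets, each the union of $j$ independent copies of $R$. Some two are disjoint with probability at most $\binom q2e^{-j/\ell}\le1/(2b)$. By (5) and Chernoff's inequality, the probability that some cluster $D\subsetneq D_0$ meets more than $x\,\partial(D)$ of the sets is at most $2b\cdot2^{-6\log b}<1/2$. Fix an outcome in which neither event occurs.

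Order the nodes so that every cluster is an interval. In each of the $q$ sets, place a unit demand between consecutive elements. A cluster $D\subsetneq D_0$ separates at most $2x\,\partial(D)$ of these pairs, and the other clusters separate none.

Route the demands by Räcke's theorem, and choose one path for each demand independently according to its flow. Since $x\ge6\log b$, Chernoff's inequality gives a choice in which each edge carries at most $Cx\log^3b$ paths.

Adding these paths makes each of the $q$ sets connected. Each node then belongs to at most
$$C\Delta x\log^3b\le C(c_2t+\Delta\log^4b)\le t$$
of the sets, if $c_2$ is small and $C_3$ is large. In $F[t]$, assign different copies of a node to the different sets containing it. The resulting sets are disjoint and connected. Any two are adjacent, because they contain copies of a common node.

Hence $h(F[t])\ge q$, and
$$w(F[t])\le2tk\le C\Delta\,h(F[t])\log^5b.\qquad∎$$

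**Proof of Corollary 1.** The first display follows from Theorems 1 and 2, with $L=2\log M+4$. When $h(G)\le2$, the term $h(G)$ is absorbed by $n_0$.

For (a), a chordal graph has treewidth one less than its clique number, so $w(G)\le h(G)$. Part (b) and the upper bound in (c) follow from $w\le\sqrt{b+m}$.

For the lower bound in (c), note that $\sqrt m\le Cn_0$ if $m\le2b$. If $m>2b$, let each component be a clique on $\lfloor\sqrt m\rfloor$ nodes with a path attached.

Part (d) follows from Theorem 3 and $\sqrt b\le n_0$. ∎
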